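\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\R}{\mathrm{R}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Mixed-Strategy Rates for Discrete Multihop Virtual Full-Duplex Relay Channels with Successive Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the multihop ``virtual'' full-duplex relay channel with finite alphabets. Hong, Mari\'c, Hui and Caire found a rate region that is achievable with successive decoding when each relay uses either decode-and-forward (DF) or quantize-map-and-forward (QMF). Their proof distinguishes four types of relays and rests on the typicality analysis of superposition coding and Wyner--Ziv coding. We give a self-contained proof of the same theorem in which every decoding step, including the recovery of a quantized observation, is the same threshold test. One union bound and the weak law of large numbers take the place of the covering, packing and Markov lemmas. The proof applies to every relay configuration and includes the boundary of the region.
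\end{abstract}

\begin{IEEEkeywords}
Multihop relay networks, quantize-map-and-forward, successive decoding, threshold decoding
\end{IEEEkeywords}

\section{Introduction}

A half-duplex relay cannot listen while it transmits. Two such relays can imitate a full-duplex one by taking turns, and a chain of $K$ pairs lets a source send a new message in every time slot. The cost is interference: the listening relay of each pair also hears its partner. The resulting network is called the multihop virtual full-duplex relay channel.

QMF \cite{ADT} and noisy network coding \cite{NNC} apply to this network, with joint decoding at the destination. Hong and Caire \cite{HC} showed that successive decoding (SD) can be used instead, because the relay messages decoded in one slot reveal the interference met by the next message. Relays with good reception may do better to decode. For general networks, mixtures of decoding and quantizing relays were studied in \cite{HK,WX}, and rate-splitting was added in \cite{MH} so that a DF relay can remove part of its interference. Hong, Mari\'c, Hui and Caire combined these ideas in \cite[Theorem~1]{HMHC}, which gives an achievable region with SD for any assignment of DF and QMF to the relays.

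The proof in \cite{HMHC} derives rate constraints for four types of relays and then merges them. It takes the reliability of superposition coding \cite{Bergmans} and Wyner--Ziv coding \cite{WZ} as known; the usual proofs go through the covering, packing and Markov (conditional typicality) lemmas \cite{EGK}. There are also general frameworks for such arguments. Lee and Chung \cite{LC} gave a unified coding theorem for acyclic networks. Closest to our method, Li and Anantharam \cite{LA} showed that a single result, the Poisson matching lemma, can replace both covering and packing. Liu and Li \cite{LL} extended that approach to networks, and Poisson sampling was applied to oblivious relaying in \cite{LHL}.

In this paper, we prove \cite[Theorem~1]{HMHC} without invoking any of these results. The argument is simpler in three ways: 1) each hop is described by one effective output, so the four relay types need not be distinguished; 2) the quantized words are exactly i.i.d.\ jointly with the codewords, so no covering or Markov lemma is needed; 3) all decisions use one test, whose false alarms are bounded in one line. The decoders only compare with a threshold, so no matching lemma is needed either.

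The relaying strategy and the decoding order are those of \cite{HC,HMHC}. The quantizer is the finite-alphabet Poisson functional representation of Li and El Gamal \cite{LEG}, whose use in place of typicality follows \cite{LA}. Lemma~\ref{lem} below is the counting step common to Shannon's threshold decoding \cite{Shannon} and Cover's random binning \cite{Cover}. Our contribution is to show that these two elementary devices suffice for the whole theorem.

\section{Network Model}

All alphabets are finite and logarithms are to base 2. For $i\in\{1,2\}$, let $\bar i=3-i$. Path $i$ consists of the source $\R_{i,0}$, the half-duplex relays $\R_{i,1},\ldots,\R_{i,K}$, and the destination $\R_{i,K+1}$. The source and the destination are shared by the two paths.

A slot consists of $n$ channel uses. The source has $N$ independent uniform messages. Message $j$ travels on path 1 if $j$ is odd and on path 2 if $j$ is even. On its path $i$, node $\R_{i,k}$ makes the transmission for message $j$ in slot $j+k$. In that slot $\R_{i,k+1}$ listens and, if $k<K$, its partner $\R_{\bar i,k+1}$ makes the transmission for message $j-1$. The channel is memoryless, and the outputs are conditionally independent given the inputs, with laws
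\[
p(y_{i,k}|x_{i,k-1},x_{\bar i,k}),\ 1\le k\le K,\qquad p(y_{i,K+1}|x_{i,K}).
\]

A pair $(r_1/2,r_2/2)$ is \emph{achievable} if, for every $\eta>0$ and every $N$, there are codes in which each message on path $i$ takes at least $2^{n(r_i-\eta)}$ values and the probability of any message error vanishes as $n\to\infty$. The transmission lasts $N+K$ slots, so path $i$ carries $r_i/2$ bits per channel use in the limit $N\to\infty$, $\eta\to0$. By SD we mean that a decoder determines one codeword or quantized word at a time, uniquely, using its earlier decisions as side-information.

\section{Main Results}

Let $\Vc_i\subseteq\{1,\ldots,K\}$ index the QMF relays of path $i$, and let $\Vc_i^c=\{1,\ldots,K\}\setminus\Vc_i$ index its DF relays. Choose input distributions and test channels of the form
\begin{multline}\label{eq:pmf}
\prod_{i=1}^2\Big[p(x_{i,0})\prod_{k\in\Vc_{\bar i}}p(x_{i,k})
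\prod_{k\in\Vc_{\bar i}^c}p(u_{i,k})p(x_{i,k}|u_{i,k})\\
\times\prod_{k\in\Vc_i}p(\hat y_{i,k}|y_{i,k})\Big].
\end{multline}
Together with the channel, they define the single-letter variables used below. For $k\notin\Vc_{\bar i}^c$, including $k=0$, we take $U_{i,k}$ to be constant.

\begin{definition}
The \emph{effective output} of $\R_{i,k}$ is
\[
Z_{i,k}=\begin{cases}
(Y_{i,k},U_{\bar i,k}),&k\in\Vc_i^c,\\
(\hat Y_{i,k},X_{\bar i,k}),&k\in\Vc_i,\\
Y_{i,K+1},&k=K+1.
\end{cases}
\]
For $0\le k\le K$, let
\[
I_{i,k}=I(X_{i,k};Z_{i,k+1}),\quad
I_{i,k1}=I(X_{i,k};Z_{i,k+1}|U_{i,k}).
\]
Let $J_{i,0}=0$ and $J_{i,k}=I(U_{i,k};Y_{\bar i,k})$ for $1\le k\le K$. Given $r_i\ge0$, the \emph{loads} on path $i$ are $\rho_{i,0}=r_i$ and
\[
\rho_{i,k}=\begin{cases}
\rho_{i,k-1},&k\in\Vc_i^c,\\
I(\hat Y_{i,k};Y_{i,k}|X_{\bar i,k}),&k\in\Vc_i.
\end{cases}
\]
\end{definition}

\begin{theorem}[Hong, Mari\'c, Hui and Caire]\label{thm}
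Consider a $(K+1)$-hop virtual full-duplex relay channel with finite alphabets, any sets $\Vc_1,\Vc_2$, and any distribution \eqref{eq:pmf}. If $r_1,r_2\ge0$ and
\begin{equation}\label{eq:main}
\rho_{i,k}\le\min\{I_{i,k},\,J_{i,k}+I_{i,k1}\}
\end{equation}
for $i=1,2$ and $0\le k\le K$, then the mixed DF/QMF strategy with SD achieves $(r_1/2,r_2/2)$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Section~\ref{sec:proof}.
\end{IEEEproof}

\begin{remark}
This covers every rate pair of \cite[Theorem~1]{HMHC}. The pairs $(U_{i,k},X_{i,k})$ are mutually independent, so the second component of $Z_{i,k+1}$ may be moved into the conditioning. Thus $I_{i,k}$ and $I_{i,k1}$ are the quantities of \cite[Definition~1]{HMHC}. When $U_{i,k}$ is constant, both terms of the minimum in \eqref{eq:main} equal $I_{i,k}$. Now let $\Ic$ consist of an index $a\in\{0\}\cup\Vc_i$ and the run of DF relays that immediately follows it. The conditions \eqref{eq:main} for $k\in\Ic$ say that
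\[
\rho_{i,a}\le\min\Big\{\min_{k\in\Ic}I_{i,k},\
\min_{k\in\Ic\cap\Vc_{\bar i}^c}(J_{i,k}+I_{i,k1})\Big\}.
\]
For $a=0$ this is the constraint on $r_i$ in \cite{HMHC}. For $a\in\Vc_i$ it is the constraint on the quantizer, which is imposed there with equality.
\end{remark}

\subsection{Proof of Theorem~\ref{thm}}\label{sec:proof}

Bold letters denote words of length $n$, and $p$ applied to words is the product of the corresponding single-letter distributions. In each decoding step, the decoder knows a word $\sv$ and holds a family of candidate words. It also knows a bound $\mu(\vv)$, which may depend on $\sv$, on how often $\vv$ occurs as a false candidate. For a fixed $\delta>0$, we say that $\vv$ \emph{passes} if
\begin{equation}\label{eq:test}
p(\vv|\sv)>2^{n\delta}\mu(\vv).
\end{equation}

\begin{lemma}\label{lem}
Suppose that, given $\sv$, the expected number of false candidates equal to $\vv$ is at most $\mu(\vv)$ for every $\vv$. Then the probability that some false candidate passes is at most $2^{-n\delta}$.
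\end{lemma}
\begin{IEEEproof}
Given $\sv$, this probability is at most
$\sum_{\vv\text{ passes}}\mu(\vv)\le2^{-n\delta}\sum_{\vv}p(\vv|\sv)=2^{-n\delta}$.
\end{IEEEproof}

\textbf{Choice of rates:} On a path with $r_i=0$, all nodes will send a fixed label and nothing is decoded. On a path with $r_i>0$, we may assume that \eqref{eq:main} is strict. To see this, note that all loads on the path are positive, since \eqref{eq:main} and data processing give $\rho_{i,k-1}\le I_{i,k-1}\le\rho_{i,k}$ for $k\in\Vc_i$. For $0<\lambda<1$, replace $r_i$ by $\lambda^{K+1}r_i$, and replace each $\hat Y_{i,k}$ by an erasure symbol, independently, with probability $1-\lambda^{K+1-k}$. This multiplies $\rho_{i,k}$ by at most $\lambda^{K+1-k}$. It multiplies $I_{i,k}$ and $I_{i,k1}$ by $\lambda^{K-k}$ or by 1, and it leaves $J_{i,k}$ unchanged. So \eqref{eq:main} becomes strict, and the loss in rate vanishes as $\lambda\to1$.

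Put $b_{i,k}=\min\{J_{i,k},I(U_{i,k};Z_{i,k+1})\}$. Since $U_{i,k}\to X_{i,k}\to Z_{i,k+1}$ is a Markov chain, the right side of \eqref{eq:main} equals $b_{i,k}+I_{i,k1}$. Fix $\delta>0$ such that
\begin{equation}\label{eq:slack}
\rho_{i,k}+7\delta\le b_{i,k}+I_{i,k1}
\end{equation}
for all $k$ on the paths with $r_i>0$, and set
\[
M_{i,k}=\lceil2^{n(\rho_{i,k}+3\delta)}\rceil,\qquad
B_{i,k}=\lceil2^{n(b_{i,k}-2\delta)}\rceil,
\]
except that $M_{i,k}=1$ if $r_i=0$. Node $\R_{i,k}$ will send a \emph{label} in $\{1,\ldots,M_{i,k}\}$. A DF relay has the same label set as its predecessor.

\textbf{Codebook generation:} The following are drawn afresh for every node and every slot. For a transmitting node $\R_{i,k}$, draw $B_{i,k}$ independent cloud centers $\uv(c)\sim p(\uv)$. Independently for each label $m$, draw an index $c(m)$ uniformly from $\{1,\ldots,B_{i,k}\}$ and then a codeword $\xv(m)\sim p(\xv|\uv(c(m)))$. The index $c(m)$ serves as the common message.

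For a listening QMF relay $\R_{i,k}$, give every word $\vv\in\hat{\mathcal Y}_{i,k}^n$ an exponential weight $E(\vv)$ of mean 1 and a uniform hash $h(\vv)\in\{1,\ldots,M_{i,k}\}$, all independently.

\textbf{Encoding:} Let $m_{j,k}$ be the label that $\R_{i,k}$ sends for message $j$, by transmitting $\xv(m_{j,k})$. The source's label is the message itself. A DF relay's label is its estimate of $m_{j,k-1}$. A QMF relay that receives $\yv$ computes
\[
\hat\yv=\arg\min_{\vv}\frac{E(\vv)}{p(\vv|\yv)},\qquad m_{j,k}=h(\hat\yv),
\]
where $p(\vv|\yv)$ is its test channel and a ratio with zero denominator is infinite. The relays start by sending the known labels $m_{0,k}=1$ for a dummy message $j=0$. Nodes with nothing to send use arbitrary inputs.

Given $\yv$, the ratios above are independent exponential variables whose rates $p(\vv|\yv)$ sum to 1. Their minimum $T$ therefore satisfies
\begin{equation}\label{eq:race}
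\Pr(\hat\yv=\vv,\,T>t\mid\yv)=\int_t^\infty p(\vv|\yv)e^{-s}ds=p(\vv|\yv)e^{-t}.
\end{equation}
Thus $\hat\yv$ is an exact sample of the test channel, and $E(\hat\yv)=Tp(\hat\yv|\yv)$ with $T$ exponential of mean 1.

\begin{table*}[t]
\caption{The decoding steps of a hop. Each step outputs the unique candidate that passes \eqref{eq:test}.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|l|l}
Step & Sought word $\wv$ & Known word $\sv$ & Candidates & $\mu(\vv)$\\ \hline
1 (DF) & $\uv'$ & $\yv$ & the interferer's centers & $2^{n(I(U';Y)-2\delta)}\,p_{U'}(\vv)$\\
1 (QMF) & $\hat\yv$ & $\xv'$ & all $\vv$ with $E(\vv)\le\tau$ and $h(\vv)=m_{j,k+1}$ & $2^{-n(H(\hat Y|X')+2\delta)}$\\
2 & $\uv$ & $\zv$ & the sender's centers & $2^{n(I(U;Z)-2\delta)}\,p_U(\vv)$\\
3 & $\xv$ & $(\zv,\uv)$ & the codewords $\xv(\tilde m)$ with $c(\tilde m)=c$ & $2^{n(I(X;Z|U)-2\delta)}\,p_{X|U}(\vv|\uv)$
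\end{tabular}
\end{table*}

\textbf{Decoding:} Consider the hop of message $j$ from $\R_{i,k}$ to $\R_{i,k+1}$, where $r_i>0$. Write $m,c,\uv,\xv$ for the label, center index, center and codeword used by the sender. Write $\uv',\xv'$ for the words used by the interferer $\R_{\bar i,k+1}$, and $\yv,\hat\yv$ for those of the listener. Capital letters denote the matching single-letter variables. The effective output $\zv$ is $(\yv,\uv')$ for a DF listener, $(\hat\yv,\xv')$ for a QMF listener, and $\yv$ for the destination.

The listener decodes the hop unless it is a QMF relay. In that case the destination decodes it from two labels: $m_{j,k+1}$, which is the hash of $\hat\yv$, and $m_{j-1,k+1}$, which determines $\xv'$. Either decoder follows Table~\ref{tab}, in which
\[
\tau=2^{-n(H(\hat Y|Y)-\delta)}.
\]
Step 1 finds the missing component of $\zv$ and is skipped if $k=K$. Step 2 finds $c$, and Step 3 finds $m$. Centers or codewords with different indices count as different candidates. A step returns a fixed default value unless exactly one candidate passes.

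After slot $j+K$, the destination decodes $m_{j,K}$ and works back to $m_{j,0}$. Across a DF relay it copies the label. Across a QMF relay it decodes the hop. It has both labels needed for this: it has just found $m_{j,k+1}$, and $m_{j-1,k+1}$ is either fixed or was found one slot earlier.

\textbf{Error analysis:} If every step succeeds when given its true inputs, then by induction along the decoding order all messages are recovered. There are at most $3N(K+1)$ steps. It therefore suffices to show that each step, given its true inputs, fails with vanishing probability.

The labels sent in a slot depend only on the messages and on earlier slots, so they are independent of that slot's codebooks, weights and hashes. Condition on these labels. By the construction and \eqref{eq:race}, the words of the hop are then exactly $n$ i.i.d.\ copies of the single-letter variables.

\emph{The true word passes.} In every row of Table~\ref{tab}, the weak law of large numbers gives
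\[
\frac1n\log\frac{p(\wv|\sv)}{\mu(\wv)}\to2\delta\quad\text{in probability},
\]
so $\wv$ passes with probability tending to 1. It is always a candidate, except possibly in the QMF row. There, $E(\hat\yv)=Tp(\hat\yv|\yv)$ gives $\frac1n\log E(\hat\yv)\to-H(\hat Y|Y)$ in probability, so $\Pr(E(\hat\yv)\le\tau)\to1$.

\emph{No false candidate passes.} By Lemma~\ref{lem}, we need only check the last column of Table~\ref{tab}.
\begin{itemize}
\item \emph{Centers.} The sender has $B_{i,k}-1\le2^{n(I(U;Z)-2\delta)}$ unused centers, each with law $p_U$ and independent of $\zv$. Likewise, the interferer has $B_{\bar i,k+1}-1\le2^{n(I(U';Y)-2\delta)}$ unused centers, each with law $p_{U'}$ and independent of $\yv$.

\item \emph{Codewords.} Given $(\zv,\uv)$, a label $\tilde m\ne m$ has $c(\tilde m)=c$ and $\xv(\tilde m)=\vv$ with probability $p_{X|U}(\vv|\uv)/B_{i,k}$. There are $M_{i,k}-1$ such labels, and by \eqref{eq:slack},
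\[
\frac{M_{i,k}-1}{B_{i,k}}\le2^{n(\rho_{i,k}-b_{i,k}+5\delta)}\le2^{n(I(X;Z|U)-2\delta)}.
\]

\item \emph{Quantized words.} A word $\vv$ is a false candidate when $\vv\ne\hat\yv$, $h(\vv)=h(\hat\yv)$ and $E(\vv)\le\tau$. The hash is independent of $(E,\hat\yv,\xv')$, and $E$ is independent of $\xv'$. Given $\xv'$, this event thus has probability at most
\[
\frac{\Pr(E(\vv)\le\tau)}{M_{i,k+1}}\le\frac{\tau}{M_{i,k+1}}\le2^{-n(H(\hat Y|X')+2\delta)}.
\]
The last inequality uses $\rho_{i,k+1}=H(\hat Y|X')-H(\hat Y|Y)$, which holds because $X'\to Y\to\hat Y$ is a Markov chain.
\end{itemize}

Hence the error probability, averaged over the codebooks, weights and hashes, tends to 0. For each $n$, some realization of them does at least as well as the average, and fixing it gives the required deterministic code. \hfill$\blacksquare$

\section{Conclusion}

We proved the achievability of the mixed-strategy region with SD of \cite{HMHC} for all finite-alphabet multihop virtual full-duplex relay channels. With a quantizer that samples its test channel exactly, interference decoding, Wyner--Ziv decoding and message decoding become the same test, and they differ only in the count of false candidates. The joint-decoding region and the Gaussian evaluation in \cite{HMHC} are separate results and were not considered here.

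\end{document}
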